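\documentclass{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\thealgorithm}{\Alph{algorithm}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\IM}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bb}{\boldsymbol{\hat\beta}}
\newcommand{\hb}{\hat\beta}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The price of the Metropolis exponent in adaptive random Fourier features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive random Fourier features train a network $x\mapsto\sum_{k=1}^K\hb_ke^{\IM\omega_k\cdot x}$ on $\R^d$ by a Metropolis test that favors large values of $|\hb_k|^\gamma$. We determine how the exponent $\gamma$ has to depend on $d$ when the $x$-data are log-concave and the Metropolis chain is run to equilibrium. Let $d\to\infty$ and $d/\gamma\to\tau$, with a fixed ratio of the Tikhonov parameter $\lambda$ to the width $K$. For all targets of bounded $L^2$ norm, every self-consistent sampling density has asymptotically the regularized risk of the optimal density, with $K$ replaced by $e^{-\tau}K$. The same limit holds for a finite network with its least squares amplitudes, updated one frequency at a time, if $\lambda\to\infty$. For fixed $\lambda$ and $K$ we obtain two-sided bounds. Thus, at equilibrium, an exponent of order at least $d$ is necessary and sufficient for the Barron bound with a constant independent of the dimension. The main tool is a universal law for the volume of the level sets of $|\widehat{h\rho}|$, where $\rho$ is log-concave and $h\in L^2(\rho)$. We do not prove fast mixing. The original algorithm, with simultaneous proposals, is analyzed only for a plane wave and Gaussian data, where it shows the same factor after nearly linearly many iterations.
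\end{abstract}

\maketitle

\section{Introduction}

Let $(x,y)\in\R^d\times\CC$ be a random data point and let $\rho$ be the density of $x$. Given frequencies $\bo=(\omega_1,\dots,\omega_K)$ and a Tikhonov parameter $\lambda>0$, the best network with these frequencies has the regularized risk
\begin{equation}\label{eq:L}
L(\bo):=\min_{\bb\in\CC^K}\Big\{\E\Big|y-\sum_{k=1}^K\hb_ke^{\IM\omega_k\cdot x}\Big|^2+\lambda|\bb|^2\Big\}.
\end{equation}
A random Fourier features method \cite{RR} draws the $\omega_k$ independently from a density $p$. Its mean risk lies between $J_{\lambda/K}(p)$ and $J_{(1+\lambda)/K}(p)$, where
\begin{equation}\label{eq:J}
J_\mu(p):=\min_a\Big\{\E\Big|y-\int a(\omega)e^{\IM\omega\cdot x}p(\omega)\dd\omega\Big|^2+\mu\int|a|^2p\dd\omega\Big\}.
\end{equation}
The minimizer $a_p$ is the continuous counterpart of $K\hb_k$. The infimum of $J_\mu$ over all densities is
\begin{equation}\label{eq:Phi}
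\Phi(\mu):=\inf_\nu\Big\{\E\Big|y-\int e^{\IM\omega\cdot x}\nu(\mathrm d\omega)\Big|^2+\mu\|\nu\|^2\Big\},
\end{equation}
where $\nu$ is a complex measure with total variation $\|\nu\|$. No choice of frequencies has a risk below $\Phi(\lambda/K)$. If $y=f(x)$, then $\Phi(\mu)\le\mu(2\pi)^{-d}\|\hat f\|_{L^1}^2$, which gives the rate $1/K$ of Barron and Jones \cite{Barron,Jones}.

Kammonen, Kiessling, Plech\'a\v c, Sandberg and Szepessy \cite{KKPSS} proposed to approach the optimal density without knowing $\hat f$. They accept a proposed frequency, with amplitude $\hb_k'$, with probability $\min\{1,|\hb'_k/\hb_k|^\gamma\}$. They recommend $\gamma=3d-2$, on the basis of a formal calculation for a Gaussian target in the limit $K\to\infty$ \cite[Remark 3.2]{KKPSS}. The point of the Barron bound, however, is that $K$ need not grow with $d$. A network of such a width cannot resolve a density on $\R^d$, and the formal calculation does not apply to it. How close to the optimum does the Metropolis test then come, and for which exponents?

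We answer this question for the equilibrium of the test, for all log-concave $\rho$ and all targets. Call $p$ \emph{self-consistent} if it is the density that the test samples when the amplitudes are computed from $p$ itself, that is,
\begin{equation}\label{eq:self}
p=\frac{|a_p|^\gamma}{\int|a_p|^\gamma\dd\omega}\,.
\end{equation}
Theorem~\ref{thm:density} shows that such densities exist for $\gamma\ge2$. It also shows that, for fixed $\mu$ and $\E|y|^2\le1$, all of them satisfy
\begin{equation}\label{eq:law}
J_\mu(p)=\Phi\big(e^{d/\gamma}\mu\big)+o(1)\qquad\text{as }d\to\infty .
\end{equation}
So a finite exponent divides the effective width by $e^{d/\gamma}$ and has no other cost. The test is asymptotically optimal if $\gamma/d\to\infty$, it loses the factor $e^{1/3}$ for $\gamma=3d-2$, and it does no better than the zero network if $\gamma=o(d)$. We then pass from densities to finite networks.
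\begin{itemize}
\item[(a)] Update one frequency at a time, using the amplitudes from \eqref{eq:L} and running its Metropolis chain to equilibrium. If $K/\lambda$ is bounded and $\lambda\to\infty$, then \eqref{eq:law} with $\mu=\lambda/K$ describes the mean risk after $n\gg K$ updates, from any initial state. For fixed $\lambda$ and $K$ there are explicit upper and lower bounds of the same form (Theorem~\ref{thm:network}). With a slowly growing frequency cutoff, slightly more than $d$ data points suffice (Proposition~\ref{prop:data}).
\item[(b)] In every fixed dimension, for a noiseless target with an integrable Fourier transform and $\gamma\ge4$, a width $e^{O(1+d/\gamma)}$ suffices for a given accuracy. If the target is centered, the frequencies start at zero and $d/\gamma$ is large, then a width exponential in $d/\gamma$ is also necessary, unless the number of updates is exponential in $d$ (Theorem~\ref{thm:fixed}).
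\end{itemize}

These results concern the distribution that the test samples, not the time needed to sample it. Our bound on the number of Metropolis tests per update is exponential in $d$, and our lower bounds do not cover chains stopped before equilibrium. Algorithm~1 of \cite{KKPSS}, which makes a single test for all frequencies simultaneously, is treated only for a plane wave and Gaussian data (Proposition~\ref{prop:wave}).

The reason for \eqref{eq:law} is geometric. Amplitudes are values of the Fourier transform of $h\rho$, where $h$ is a residual about which little is known. Theorem~\ref{thm:volume} shows that, for isotropic log-concave $\rho$, the set where such a transform exceeds $e^{-s/2}$ times its maximum has the volume of a ball of radius $\sqrt s$, up to a factor $e^{o(d)}$. This holds whenever the maximum is not negligible compared with $\|h\|_{L^2(\rho)}$. On this scale the Metropolis sampler sees every amplitude function as a single Gaussian bump.

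The method of \cite{KKPSS} has been extended to deep networks \cite{DGM} and combined with resampling \cite{KPST}. Convergence of a resampling version, as the width and the amount of data tend to infinity, is proved in \cite{Huang}. We know of no earlier theorem on the dependence of $\gamma$ on $d$. The closest results in high dimension concern mean-field Langevin training \cite{MWE,WMC}. There the sampled density is an exponential of the amplitude or of its square, rather than a power, and upper bounds on the risk follow from an entropy penalty. Our analysis of one update is a variant of the greedy argument of \cite{Jones,Bach}. The proof of the volume law relies on the recent bounds for the Poincar\'e constant \cite{Klartag}, and its application relies on the solution of the slicing problem \cite{KL}. The reduction to nearly orthogonal samples follows the idea of the decompositions in \cite{Eldan,Subag}. The normal approximation uses Stein's method, in the spirit of \cite{DF,Chatterjee}.

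Section~\ref{sec:dual} collects dual formulas and moment bounds. Section~\ref{sec:volume} proves the volume law and \eqref{eq:law}. Section~\ref{sec:alg} describes and analyzes the algorithm for finite networks, and Section~\ref{sec:wave} treats the plane wave.

\section{Optimal risk and moments of amplitudes}\label{sec:dual}

Throughout, $\rho$ is a log-concave density on $\R^d$. An invertible affine change of $x$ maps the frequencies linearly and changes the amplitudes only by phases. We therefore assume that $\rho$ is isotropic, $\E x=0$ and $\E xx^T=I$. We use the following known facts, in which $C$ is an absolute constant.
\begin{itemize}
\item[(F1)] $\operatorname{Var}_\rho g\le C_P\E|\nabla g|^2$ for smooth $g$, with $C_P\le C\log(d+1)$ \cite{Klartag}.
\item[(F2)] An isotropic log-concave density on $\R^d$ is bounded by $C^d$ \cite{KL}.
\item[(F3)] A log-concave random vector $S$ satisfies Paouris' inequality
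$(\E|S|^m)^{1/m}\le C\E|S|+C\sup_{|e|=1}(\E|e\cdot S|^m)^{1/m}$ for $m\ge1$ \cite{ALLOPT}.
\item[(F4)] Marginals and convolutions of log-concave densities are log-concave. An isotropic log-concave density on $\R$ is bounded by $1$ and has exponential tails with absolute constants \cite{LV}.
\end{itemize}

\subsection{Dual formulas}
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the law of $(x,y)$, and write $\phi_\omega=e^{\IM\omega\cdot x}$. Frequencies range over $\Omega=\R^d$, unless $\Omega$ is stated to be a closed ball centered at the origin. Define
\[
A_r(\omega):=\langle r,\phi_\omega\rangle=\E[re^{-\IM\omega\cdot x}],\qquad
M(r):=\sup_\Omega|A_r|,\qquad Q(r):=2\operatorname{Re}\langle y,r\rangle-\|r\|^2 .
\]
Then $A_r=A_h$ for $h=\E[r\,|\,x]$. This function vanishes at infinity, and both its modulus and its Lipschitz constant are at most $\|h\|$. We assume $M(y)>0$, since otherwise all amplitudes vanish.

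Fenchel duality gives
\begin{equation}\label{eq:dual}
\begin{gathered}
L(\bo)=\max_r\Big\{Q(r)-\frac1\lambda\sum_k|A_r(\omega_k)|^2\Big\},\qquad
J_\mu(p)=\max_r\Big\{Q(r)-\frac1\mu\int|A_r|^2p\dd\omega\Big\},\\
\Phi(\mu)=\max_r\Big\{Q(r)-\frac{M(r)^2}\mu\Big\}.
\end{gathered}
\end{equation}
For the last formula, note that $M$ is the support function of the closed absolutely convex hull of the $\phi_\omega$. In each case the maximizer is the optimal residual, and its norm is at most $\|y\|$. In the first two cases the normal equations read
\[
\lambda\hb_k=A_r(\omega_k),\qquad\text{respectively}\qquad\mu a_p=A_r .
\]
Since $y$ is the sum of the residual and the network, they imply
\begin{equation}\label{eq:signal}
M(y)\le(1+K/\lambda)M(r),\qquad\text{respectively}\qquad M(y)\le(1+1/\mu)M(r).
\end{equation}
From \eqref{eq:Phi} and \eqref{eq:dual} we also have $\Phi(\lambda/K)\le L\le\|y\|^2$, $\Phi(\mu)\le J_\mu\le\|y\|^2$ and
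\begin{equation}\label{eq:Phibounds}
\|y\|^2-M(y)^2/\mu\le\Phi(\mu)\le\Phi(t\mu)\le t\,\Phi(\mu)\qquad(t\ge1).
\end{equation}
We put $\Phi(\infty)=\|y\|^2$. For independent frequencies with density $p$, the bound $\E L\ge J_{\lambda/K}(p)$ follows from \eqref{eq:dual}. The bound $\E L\le J_{(1+\lambda)/K}(p)$ follows by choosing $\hb_k=a(\omega_k)/K$, as in \cite[Theorem 2.1]{KKPSS}.

\subsection{Moments in a fixed dimension}
The next lemma uses the power trick familiar from Nikolskii's inequality.

\begin{lemma}\label{lem:moments}
Let $h\in L^2(\rho)$ be nonzero, $M=M(h)$, $\ell\ge1+\log(\|h\|/M)$ and $q\ge2$. With absolute constants $c,C>0$,
\[
\Big(\frac{c}{q(1+q\ell^2/d)}\Big)^{d/2}M^q\le\int_{\R^d}|A_h|^q\dd\omega\le\Big(\frac Cq\Big)^{d/2}\|h\|^q .
\]
\end{lemma}

\begin{proof}
Since $|A_h|\le M\le\|h\|$, it suffices to treat even integers $q=2j$. Let $S=x_1+\dots+x_j$ be a sum of independent copies of $x$, with density $\rho_j$, and let $H(S)=\E[h(x_1)\cdots h(x_j)\,|\,S]$. Then $A_h^j$ is the Fourier transform of $H\rho_j$, and $\int|H|^2\rho_j\le\|h\|^{2j}$. Plancherel's theorem gives
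\[
\int|A_h|^{2j}\dd\omega=(2\pi)^d\int|H\rho_j|^2 .
\]
By (F2), $\rho_j\le(C/j)^{d/2}$, which proves the upper bound.

Bernstein's inequality and (F4) give $(\E|e\cdot S|^m)^{1/m}\le C(\sqrt{jm}+m)$ for unit vectors $e$. Take $m=2j\ell$ in (F3) and apply Markov's inequality. This gives $\PP(|S|>t)\le e^{-2j\ell}$ for $t=C(\sqrt{jd}+j\ell)$. Let $B$ be the ball of radius $t$. Then
\[
\Big(\vol B\int|H\rho_j|^2\Big)^{1/2}\ge\int_B|H|\rho_j\ge M^j-\|h\|^je^{-j\ell}\ge M^j/2 .
\]
The lower bound follows from $\vol B\le(Ct^2/d)^{d/2}$.
\end{proof}

\section{Amplitudes in high dimension}\label{sec:volume}

In asymptotic statements $d\to\infty$, and all objects not declared fixed may depend on $d$. Since the statements hold along every sequence, they are uniform over the objects that satisfy their hypotheses. Let $v(s)$ be the volume of a ball of radius $\sqrt s$ in $\R^d$, so that
\[
v(s)=v(1)s^{d/2}=(2\pi es/d)^{d/2}e^{o(d)} .
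\]

\subsection{The volume of level sets}

\begin{theorem}\label{thm:volume}
Let $\rho$ be isotropic and log-concave, and let $\Omega$ be $\R^d$ or a ball of radius $R\to\infty$. Let $h\in L^2(\rho)$ with $\|h\|\le1$, and put $M=M(h)$. For fixed $s>0$ and $0<\varepsilon<1$,
\begin{align}
\vol\{\omega\in\Omega:|A_h(\omega)|\ge e^{-s/2}M-\varepsilon\}&\ge v(s)e^{-o(d)},\label{eq:vollow}\\
\vol\{\omega\in\Omega:|A_h(\omega)|\ge e^{-s/2}M+\varepsilon\}&\le v(s)e^{o(d)}.\label{eq:volup}
\end{align}
\end{theorem}

\begin{proof}
Write $A=A_h$. There are four steps:
\begin{itemize}
\item[1.] a Gaussian average around a maximum proves \eqref{eq:vollow},
\item[2.] the set in \eqref{eq:volup} contains a large piece whose points are nearly orthogonal when seen from a suitable center,
\item[3.] averaging over such a piece acts like a Gaussian average, and
\item[4.] most of the piece therefore lies within the distance $\sqrt s$ of its center.
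\end{itemize}

\emph{Step 1.} Since $A$ is $1$-Lipschitz, there is $\omega_*$ with $|A(\omega_*)|\ge M-\varepsilon/4$ and, if $\Omega$ is a ball, $|\omega_*|\le R-\varepsilon/4$. Let $\xi\sim\mathcal N(0,(s/d)I)$. Then
\[
\E_\xi A(\omega_*+\xi)=\langle h,\phi_{\omega_*}e^{-s|x|^2/(2d)}\rangle .
\]
By (F1), $\operatorname{Var}|x|^2\le4C_Pd$, so $\|e^{-s|x|^2/(2d)}-e^{-s/2}\|\le s\sqrt{C_P/d}\to0$. Hence $\E_\xi|A(\omega_*+\xi)|\ge e^{-s/2}M-\varepsilon/2$ for large $d$. As $|A|\le1$, the event $|A(\omega_*+\xi)|\ge e^{-s/2}M-\varepsilon$ has probability at least $\varepsilon/2$.

With probability tending to one, $|\xi|^2=s+o(1)$ and the component of $\xi$ along $\omega_*$ is $o(1)$. Then $\omega_*+\xi\in\Omega$, because $(R-\varepsilon/5)^2+2s\le R^2$ for large $R$. At such points the density of $\xi$ is $e^{o(d)}/v(s)$. This proves \eqref{eq:vollow}.

\emph{Step 2.} Let $S$ be the set in \eqref{eq:volup}. We may assume that it has positive volume. By (F4), the density of a one-dimensional marginal of $\rho$ has total variation at most $2$. Thus $|\langle\phi_\omega,\phi_{\omega'}\rangle|\le2/|\omega-\omega'|$. Put $R_0=4/\varepsilon^2$, and let $\omega_1,\dots,\omega_j\in S$ have mutual distances above $R_0$. For suitable unimodular numbers $z_i$,
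\[
j^2\varepsilon^2\le\Big|\Big\langle h,\sum_iz_i\phi_{\omega_i}\Big\rangle\Big|^2\le j+j^2\varepsilon^2/2 .
\]
So $j\le2/\varepsilon^2$, and some ball of radius $R_0$ contains at least a fraction $\varepsilon^2/2$ of $S$. Call this piece $S'$ and the center $\omega_0$.

We now shrink $S'$ and move $\omega_0$. Let $\eta=d^{-2/5}$, and let $\xi,\xi'$ be independent and uniform on the current set $S'-\omega_0$. Suppose that $\PP(|\xi\cdot\xi'|>\eta)>\eta^3$. Then there is a vector $u$ with $|u|\le R_0$ and $\PP(\xi\cdot u>\eta)>\eta^3/2$. Keep only the points with $\xi\cdot u>\eta$, and replace $\omega_0$ by $\omega_0+\eta u/R_0^2$. Every point that is kept satisfies
\[
|\xi-\eta u/R_0^2|^2\le|\xi|^2-\eta^2/R_0^2 .
\]
The procedure therefore stops after at most $R_0^4/\eta^2=O(d^{4/5})$ rounds, each of which keeps at least a fraction $\eta^3/2$ of the volume. At the end $|\xi|\le R_0$ and
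\begin{equation}\label{eq:piece}
\vol S'\ge e^{-o(d)}\vol S,\qquad\E|\xi\cdot\xi'|^3\le(1+R_0^6)\,d^{-6/5}.
\end{equation}
In particular $|\E\xi|^2=\E\,\xi\cdot\xi'\to0$. Since $\omega_0+\E\xi\in\Omega$, we have $|A(\omega_0)|\le M+o(1)$.

\emph{Step 3.} We claim that every measurable $\chi$ with $|\chi|\le1$ satisfies
\begin{equation}\label{eq:clt}
\Big\|\E_\xi\big[\chi(\xi)\big(e^{\IM\xi\cdot x}-e^{-|\xi|^2/2}\big)\big]\Big\|
\le\big(C_P\E|\xi\cdot\xi'|\big)^{1/2}+C_P\big(d\,\E|\xi\cdot\xi'|^3\big)^{1/2}.
\end{equation}
The right hand side tends to zero by \eqref{eq:piece} and (F1).

The function $\psi(x)=\E_\xi[\chi e^{\IM\xi\cdot x}]$ satisfies $|\nabla\psi|^2\le\E|\xi\cdot\xi'|$ everywhere. By (F1), its standard deviation is bounded by the first term in \eqref{eq:clt}. To find its mean, define for $0\le t\le1$
\[
m(t)=\E_x\E_\xi\big[\chi e^{-(1-t^2)|\xi|^2/2}e^{\IM t\xi\cdot x}\big],\qquad
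V(x)=\IM\,\E_\xi\big[\xi\,\chi e^{-(1-t^2)|\xi|^2/2}e^{\IM t\xi\cdot x}\big].
\]
Then $m(1)=\E\psi$, $m(0)=\E_\xi[\chi e^{-|\xi|^2/2}]$ and $m'(t)=\E[x\cdot V-\operatorname{div}V]$. Put $W=V-\E V-(\E\nabla V)x$. By isotropy, $m'(t)=\E[x\cdot W]$. Both $W$ and $\nabla W$ have mean zero. Two applications of (F1), with Hilbert--Schmidt norms, give
\[
\E|W|^2\le C_P^2\,\E|\nabla^2V|^2\le C_P^2\,\E|\xi\cdot\xi'|^3 .
\]
As $\E|x|^2=d$, the second term in \eqref{eq:clt} bounds $|m'(t)|$, and the claim follows.

\emph{Step 4.} Take $\chi(\xi)=A(\omega_0+\xi)/|A(\omega_0+\xi)|$ if $|\xi|^2>s$, and $\chi(\xi)=0$ otherwise. Let $P=\PP(|\xi|^2>s)$. By the definition of $S$ and by \eqref{eq:clt},
\[
(e^{-s/2}M+\varepsilon)P\le\langle h,\phi_{\omega_0}\psi\rangle\le|A(\omega_0)|e^{-s/2}P+o(1).
\]
Hence $P\to0$. So $\vol S'\le2v(s)$ for large $d$, and \eqref{eq:piece} gives \eqref{eq:volup}.
\end{proof}

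\subsection{The density sampled by the Metropolis test}
For $0<\tau<\infty$ and $\Lambda\ge1$, let $s_-\le\tau\le s_+$ be the positive solutions of
\begin{equation}\label{eq:spm}
s-\tau-\tau\log(s/\tau)=2\log\Lambda .
\end{equation}
By continuity we put $s_-=0$ and $s_+=2\log\Lambda$ for $\tau=0$, and $s_\pm=\infty$ for $\tau=\infty$. If $\Lambda=1$, then $s_\pm=\tau$. For fixed $\Lambda$ and large $\tau$ we have $s_\pm=\tau+O(\sqrt\tau)$.

In the next proposition the weight $w$ will describe the effect of a frequency on its own amplitude, and $\varepsilon_d$ will describe the sampling error.

\begin{proposition}\label{prop:gibbs}
Let $\rho$ and $\Omega$ be as in Theorem~\ref{thm:volume}. Let $\gamma\ge2$, $d/\gamma\to\tau\in[0,\infty]$ and $\Lambda_d\to\Lambda\in[1,\infty)$. Let $F$ be continuous with $\sup_\Omega|F-A_h|\le\varepsilon_d$, where $\|h\|$ is bounded. Assume $\varepsilon_d=0$ if $\Omega=\R^d$, and $\varepsilon_dR^{d/\gamma+1/4}\to0$ otherwise. Assume also that $M=\sup_\Omega|F|$ is bounded away from zero. For a measurable $w:\Omega\to[1/\Lambda_d,1]$, let $\Pi$ be the probability measure on $\Omega$ with density proportional to $(w|F|)^\gamma$. Then, for fixed $s>0$:
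\begin{itemize}
\item[(i)] if $s>s_+$, then $\Pi(w|F|\le e^{-s/2}M)\to0$;
\item[(ii)] if $s<s_-$ and $\vol E\le v(s)e^{o(d)}$, then $\Pi(E)\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
Rescale so that $M=1$. Theorem~\ref{thm:volume}, applied with values of $s$ close to $\sigma$ and with small $\varepsilon$, gives
\begin{equation}\label{eq:levels}
\vol\{|F|\ge e^{-\sigma/2}\}=v(\sigma)e^{o(d)}\qquad\text{for every fixed }\sigma>0 .
\end{equation}
First let $0<\tau<\infty$, and put $I(\sigma)=\frac12\log\sigma-\frac\sigma{2\tau}$. This function increases up to $\sigma=\tau$ and then decreases. By \eqref{eq:levels} and \eqref{eq:spm}, the normalizing constant satisfies
\begin{equation}\label{eq:Z}
Z:=\int_\Omega(w|F|)^\gamma\dd\omega\ge\Lambda_d^{-\gamma}e^{-\gamma\tau/2}v(\tau)e^{-o(d)}=v(1)e^{dI(s_\pm)-o(d)} .
\end{equation}
Divide a fixed interval $[\sigma_1,\sigma_2]\subset[0,\infty)$ into finitely many short pieces and apply \eqref{eq:levels} to each. This shows that the region $e^{-\sigma_2/2}\le|F|\le e^{-\sigma_1/2}$ contributes at most
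\begin{equation}\label{eq:shell}
v(1)\exp\Big(d\max_{[\sigma_1,\sigma_2]}I+o(d)\Big)
\end{equation}
to $\int|F|^\gamma$. At every point, $|F|\le2|A_h|$ or $|F|\le2\varepsilon_d$. By Lemma~\ref{lem:moments} with $q=\gamma/2$, the region $|F|<e^{-\sigma_2/2}$ therefore contributes at most
\begin{equation}\label{eq:tail}
e^{-\gamma\sigma_2/4}C^dv(1)+(2\varepsilon_dR^{d/\gamma})^\gamma v(1).
\end{equation}
Here $C$ does not depend on $\sigma_2$, and the second term is absent if $\Omega=\R^d$. For large $\sigma_2$, \eqref{eq:tail} is below $v(1)e^{dI(s)}$.

In case (i), the probability in question times $Z$ is at most $\int\min(|F|,e^{-s/2})^\gamma$. In case (ii) it is at most $e^{-\gamma s/2}\vol E+\int_{|F|\ge e^{-s/2}}|F|^\gamma$. By \eqref{eq:levels}, \eqref{eq:shell} and \eqref{eq:tail}, both quantities are at most $v(1)e^{dI(s)+o(d)}$. Since $I(s)<I(s_\pm)$, both claims follow from \eqref{eq:Z}.

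If $\tau=0$, only (i) has content. Its probability is nonincreasing in $\gamma$, so it follows from the case $\gamma=d/\tau'$ with a small fixed $\tau'\le1/4$. If $\tau=\infty$, only (ii) has content. Then $Z\ge\Lambda_d^{-\gamma}e^{-\gamma s}v(2s)e^{-o(d)}=v(2s)e^{-o(d)}$, and $\Pi(E)\le2^{-d/2}e^{o(d)}$.
\end{proof}

\subsection{Self-consistent densities}

\begin{theorem}\label{thm:density}
Let $\rho$ be log-concave, $\|y\|\le1$, $M(y)>0$ and $\gamma\ge2$, and fix $\mu>0$. In every dimension, \eqref{eq:self} has a solution. If $d/\gamma\to\tau\in[0,\infty]$, then every sequence of solutions satisfies
\[
J_\mu(p)=\Phi(e^\tau\mu)+o(1).
\]
If moreover $M(y)$ is bounded away from zero, then $|a_p(\omega)|/\sup|a_p|\to e^{-\tau/2}$ in probability for $\omega\sim p$. For $\tau<\infty$ the amplitudes are thus asymptotically equidistributed.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:moments}, $r\mapsto A_r$ is a bounded map into $L^q(\R^d)$ for each $q\ge2$. For $t>0$, the strongly concave functional $Q(r)-\frac{2t}{\gamma+2}\int|A_r|^{\gamma+2}$ has a unique maximizer $r_t$, which depends continuously on $t$. With $p_t=\mu t|A_{r_t}|^\gamma$, its Euler equation is
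\[
y=r_t+\int\mu^{-1}A_{r_t}(\omega)\,\phi_\omega\,p_t(\omega)\dd\omega .
\]
This is the normal equation of \eqref{eq:J}, so it remains to find $t$ with $\int p_t=1$. The maximum is nonnegative, so $\|r_t\|$ and $t\int|A_{r_t}|^{\gamma+2}$ are bounded. Hence $\int p_t\to0$ as $t\to0$. As $t\to\infty$, the uniformly Lipschitz functions $A_{r_t}$ tend to zero in $L^{\gamma+2}$, and thus uniformly. The Euler equation gives $M(y)\le M(r_t)(1+\mu^{-1}\int p_t)$, so $\int p_t\to\infty$. By continuity a solution exists.

For the asymptotics we may pass to subsequences. If $M(y)\to0$, both sides are $\|y\|^2+o(1)$ by \eqref{eq:Phibounds}. So assume that $M(y)$ is bounded below, and let $r$ be the residual of $J_\mu(p)$. By \eqref{eq:signal}, Proposition~\ref{prop:gibbs} applies to $p$, with $F=A_r$, $w=1$ and $s_\pm=\tau$.

For $s>\tau$, part (i) gives $\int|A_r|^2p\ge e^{-s}M(r)^2-o(1)$. By \eqref{eq:dual},
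\[
J_\mu(p)\le Q(r)-\frac{M(r)^2}{e^s\mu}+o(1)\le\Phi(e^s\mu)+o(1).
\]
For $0<s<\tau$, let $r_*$ be the maximizer for $\Phi(e^s\mu)$. By \eqref{eq:volup} and part (ii), the set $\{|A_{r_*}|\ge e^{-s/2}M(r_*)+\varepsilon\}$ has probability $o(1)$ under $p$, for each $\varepsilon>0$. Thus $\int|A_{r_*}|^2p\le e^{-s}M(r_*)^2+o(1)$, and
\[
J_\mu(p)\ge Q(r_*)-\frac{M(r_*)^2}{e^s\mu}-o(1)=\Phi(e^s\mu)-o(1).
\]
Let $s\to\tau$ and use \eqref{eq:Phibounds}. For $\tau=0$ and $\tau=\infty$ the missing inequality is one of $\Phi(\mu)\le J_\mu(p)\le\|y\|^2$. The last assertion follows from part (i), and from part (ii) applied to the sets in \eqref{eq:levels}.
\end{proof}

\begin{remark}\label{rem:3d}
The work estimate in \cite[Remark 3.2]{KKPSS} multiplies the width by $(1+2/\gamma)^{d/2}$. This tends to $e^\tau$, so Theorem~\ref{thm:density} confirms that factor for every target. The cost $\gamma e^{3d/\gamma}$ of that model is smallest at $\gamma=3d$, although we do not justify the model's count of Metropolis steps.

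The origin of the factor differs from the one suggested there. For a Gaussian $f$, sampling from the normalized formal limit $|\hat f|^{\gamma/(\gamma+1)}$ increases the constant $\int|\hat f|^2/p$ only by the factor $\big(1+\frac1{\gamma(\gamma+2)}\big)^{d/2}$. That limit would suggest that $\gamma\gg\sqrt d$ is enough. For fixed $K/\lambda$ it is not.
\end{remark}

\section{The algorithm for finite networks}\label{sec:alg}

Fix all frequencies except $\omega_k$, and let $\hb_k(\omega)$ be the $k$th amplitude in \eqref{eq:L} when $\omega_k=\omega$. Repeated Metropolis tests for $\omega_k$, with a symmetric proposal, leave the density proportional to $|\hb_k(\omega)|^\gamma$ invariant. Algorithm~\ref{alg} draws from this density. We write $L_n$ for its risk after $n$ updates, and $\Lambda_\lambda=1+1/\lambda$.

\begin{algorithm}[ht]
\caption{Adaptive random Fourier features, one frequency at a time}\label{alg}
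\begin{algorithmic}
\STATE {\bfseries Input:} initial frequencies $\bo$, an exponent $\gamma\ge2$, a Tikhonov parameter $\lambda$, a number $n$ of updates
\FOR{$j=1$ {\bfseries to} $n$}
\STATE $k\gets$ \textit{a uniform random index in} $\{1,\dots,K\}$
\STATE $\omega_k\gets$ \textit{a sample from the density proportional to} $|\hb_k(\omega)|^\gamma$ \COMMENT{Metropolis equilibrium}
\ENDFOR
\STATE {\bfseries Output:} the minimizing network in \eqref{eq:L}
\end{algorithmic}
\end{algorithm}

\subsection{One update}
Let $r$ be the residual in \eqref{eq:L}. Let $r_{-k}$ and $L_{-k}$ be the residual and the risk when the $k$th frequency is deleted. The normal equations give
\begin{equation}\label{eq:energy}
L=\|r\|^2+\lambda|\bb|^2=\langle r,y\rangle .
\end{equation}

\begin{lemma}\label{lem:update}
We have $\lambda|\hb_k(\omega)|=w(\omega)|A_{r_{-k}}(\omega)|$ with $1/\Lambda_\lambda\le w\le1$. Moreover,
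\[
\lambda|\hb_k|^2\le L_{-k}-L\le\Lambda_\lambda\,\lambda|\hb_k|^2,\qquad M(r)\le\Lambda_\lambda M(r_{-k}).
\]
\end{lemma}

\begin{proof}
Let $T=\lambda\big(\lambda I+\sum_{l\ne k}\langle\cdot,\phi_{\omega_l}\rangle\phi_{\omega_l}\big)^{-1}$, so that $0\le T\le I$. The normal equations give $r_{-k}=Ty$ and $r=r_{-k}-\hb_kT\phi_{\omega_k}$. Pair the last identity with $\phi_{\omega_k}$ and with $y$. With $\zeta=\langle T\phi_{\omega_k},\phi_{\omega_k}\rangle\in[0,1]$, we get
\[
\hb_k=\frac{A_{r_{-k}}(\omega_k)}{\lambda+\zeta},\qquad L_{-k}-L=(\lambda+\zeta)|\hb_k|^2 .
\]
The same identity gives $M(r)\le M(r_{-k})+|\hb_k|$, and $|\hb_k|\le M(r_{-k})/\lambda$.
\end{proof}

Together with \eqref{eq:signal} and Lemma~\ref{lem:moments}, this shows that the algorithm is well defined. Let $L'$ be the risk after one update and $\hb_k'$ the amplitude of the new frequency. Deleting the old frequency and inserting the new one gives
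\begin{equation}\label{eq:step}
\E[L'\,|\,\bo]\le L+\frac{\Lambda_\lambda}K\,\lambda|\bb|^2-\E\big[\lambda|\hb_k'|^2\,\big|\,\bo\big].
\end{equation}

\subsection{The risk in high dimension}

\begin{theorem}\label{thm:network}
Let $\rho$ be log-concave, $\|y\|\le1$, $M(y)>0$ and $\gamma\ge2$. Suppose that $d/\gamma\to\tau\in[0,\infty]$ and $\Lambda_\lambda\to\Lambda<\infty$, that $K\ge\Lambda_\lambda$, that $K/\lambda$ is bounded, and that $n/K\to\infty$. For any initial frequencies, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:network}
\Phi\Big(e^{s_-}\frac\lambda K\Big)-o(1)\le\E L_n\le\Phi\Big(\Lambda^3e^{s_+}\frac\lambda K\Big)+o(1),
\end{equation}
with $s_\pm$ from \eqref{eq:spm}. In particular, $\E L_n=\Phi(e^\tau\lambda/K)+o(1)$ if $\lambda\to\infty$, and $\E L_n=\|y\|^2-o(1)$ if $\gamma=o(d)$.
\end{theorem}

\begin{proof}
As in Theorem~\ref{thm:density}, we may assume that $M(y)$ is bounded below. By \eqref{eq:signal} and Lemma~\ref{lem:update}, Proposition~\ref{prop:gibbs} then applies to every update with $F=A_{r_{-k}}$, uniformly in the current frequencies.

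For the upper bound let $\tau<\infty$ and fix $s>s_+$. Part (i), used with a value between $s_+$ and $s$, gives for large $d$
\[
\E\big[\lambda|\hb_k'|^2\,\big|\,\bo\big]\ge\frac{e^{-s}}{\lambda}\min_kM(r_{-k})^2\ge\frac{\Lambda_\lambda}K\,\frac{M(r)^2}{\mu'},\qquad\mu':=\Lambda_\lambda^3e^s\frac\lambda K .
\]
By \eqref{eq:dual} and \eqref{eq:energy}, $M(r)^2/\mu'\ge Q(r)-\Phi(\mu')=L+\lambda|\bb|^2-\Phi(\mu')$. The terms with $\lambda|\bb|^2$ cancel in \eqref{eq:step}, and we obtain
\[
\E[L'\,|\,\bo]-\Phi(\mu')\le\Big(1-\frac{\Lambda_\lambda}K\Big)\big(L-\Phi(\mu')\big).
\]
Hence $\E L_n\le\Phi(\mu')+e^{-n/K}$. Let $s\downarrow s_+$ and use \eqref{eq:Phibounds}.

The lower bound is trivial for $\tau=0$. Otherwise fix $0<s<s_-$ and $\varepsilon>0$, and let $r_*$ be the maximizer for $\Phi(e^s\lambda/K)$. By \eqref{eq:volup} and part (ii), a newly drawn frequency lies in $\{|A_{r_*}|\ge e^{-s/2}M(r_*)+\varepsilon\}$ with conditional probability $o(1)$. A given index is never updated with probability at most $e^{-n/K}$. Conditioning on the sequence of indices and letting $\varepsilon\to0$, we find that the final frequencies satisfy $\E|A_{r_*}(\omega_k)|^2\le e^{-s}M(r_*)^2+o(1)$, uniformly in $k$. Since $K/\lambda$ is bounded, \eqref{eq:dual} gives
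\[
\E L_n\ge Q(r_*)-\frac K\lambda e^{-s}M(r_*)^2-o(1)=\Phi(e^s\lambda/K)-o(1).
\]
Let $s\uparrow s_-$.
\end{proof}

\subsection{The width in a fixed dimension}
The next theorem involves no limit and puts no upper bound on $K/\lambda$ in its first part.

\begin{theorem}\label{thm:fixed}
Let $\rho$ be log-concave and $y=f(x)=\int e^{\IM\omega\cdot x}\nu(\mathrm d\omega)$, with $\|\nu\|\le b$ and $\|f\|>0$. There are absolute constants $c,C>0$ for which Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(i)] Let $\gamma\ge4$, $0<\epsilon<1$, $n\ge K\log(1/\epsilon)$ and
\[
K\ge C\lambda\Lambda_\lambda^5\,\epsilon^{-1-4/\gamma}\big(C\log(e/\epsilon)\big)^{6d/\gamma}.
\]
Then $\E L_n\le3\epsilon b^2$ for any initial frequencies.
\item[(ii)] Let $\E f=0$ and let all frequencies start at zero. Suppose that $2\le\gamma\le d/\ell_0^2$, where $\ell_0=2+\log(\Lambda_\lambda b/\|f\|)$, and that $K\le\frac12\lambda e^{cd/\gamma}$. With probability at least $1-ne^{-d}$,
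\[
L_j\ge\Big(1-\frac K\lambda e^{-cd/\gamma}\Big)\|f\|^2\qquad\text{for all }j\le n .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Consider one update, and write $h=r_{-k}$, $M=M(h)$ and $G(\omega)=\lambda|\hb_k(\omega)|/M\le1$. By \eqref{eq:energy}, $\|h\|^2\le L_{-k}=\langle h,f\rangle\le bM$. Since $L_{-k}\ge L$,
\begin{equation}\label{eq:barron}
M\ge L/b,\qquad\|h\|/M\le b/\sqrt L .
\end{equation}

(i) Suppose that $L\ge\epsilon b^2$. Then Lemma~\ref{lem:moments} applies with $\ell=1+\frac12\log(1/\epsilon)$. Take $q=\max\{2,\gamma/(2\ell)\}$, so that $q\le\gamma/2$ and $q\ell\le2\ell+\gamma/2$. Lemmas~\ref{lem:moments} and~\ref{lem:update} give
\[
1\ge\frac{\int G^\gamma}{\int G^q}\ge\Lambda_\lambda^{-\gamma}e^{-2\ell-\gamma/2}\Big(\frac c{\ell^3(1+\gamma/d)}\Big)^{d/2}.
\]
The function $t\mapsto\log\int G^t$ is convex and $(1+\gamma/d)^{d/\gamma}\le e$. So the new frequency satisfies
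\[
\E G^2=\frac{\int G^{\gamma+2}}{\int G^\gamma}\ge\Big(\frac{\int G^\gamma}{\int G^q}\Big)^{4/\gamma}\ge\vartheta:=c\Lambda_\lambda^{-4}\epsilon^{4/\gamma}\big(C\log(e/\epsilon)\big)^{-6d/\gamma}.
\]
The hypothesis ensures $K\ge2\lambda\Lambda_\lambda/(\vartheta\epsilon)$ and $K\ge\Lambda_\lambda$. By \eqref{eq:barron}, the last expectation in \eqref{eq:step} is at least $\vartheta L^2/(\lambda b^2)\ge2\Lambda_\lambda L/K$. If $L<\epsilon b^2$, we only use that it is nonnegative. As $\lambda|\bb|^2\le L$, in both cases
\[
\E[L'\,|\,\bo]\le\Big(1-\frac{\Lambda_\lambda}K\Big)L+\frac{\Lambda_\lambda}K\,2\epsilon b^2 .
\]
Since $L_0\le b^2$, iteration proves (i).

(ii) As long as $L\ge\|f\|^2/2$, \eqref{eq:barron} allows $\ell=\ell_0$ in Lemma~\ref{lem:moments}. Also $\Lambda_\lambda^\gamma\le e^d$. Hence the density of the new frequency is at most $1/\int G^\gamma\le(C_1\gamma)^{d/2}$. Apply the upper bound of Lemma~\ref{lem:moments} to $f$, with $q=e^4CC_1\gamma$. By Markov's inequality, the event $|A_f(\omega_k)|>e^{-d/q}\|f\|$ has conditional probability at most
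\[
(C_1\gamma)^{d/2}e^d(C/q)^{d/2}=e^{-d}.
\]
Put $c=2\gamma/q$ and note that $A_f(0)=0$. Until the first such event, the choice $r=f$ in \eqref{eq:dual} gives $L\ge(1-Ke^{-cd/\gamma}/\lambda)\|f\|^2\ge\|f\|^2/2$. A union bound completes the proof.
\end{proof}

For $\gamma=3d-2$, $d\ge2$ and $\epsilon\ge e^{-d}$, part (i) requires only $K\ge C_\lambda\epsilon^{-1}\log^3(e/\epsilon)$, with $C_\lambda$ independent of $d$, $\rho$ and $f$. For a fixed exponent, part (ii) gives a width exponential in $d$.

\subsection{Finitely many data points and Metropolis tests}
For an empirical law the amplitudes do not decay as $|\omega|\to\infty$. We therefore use a frequency cutoff, as Algorithm~2 of \cite{KKPSS} does.

\begin{proposition}\label{prop:data}
In Theorem~\ref{thm:network}, let $\rho$ be isotropic and $\E|y|^4\le1$. Restrict the frequencies, and the measures in \eqref{eq:Phi}, to the ball $\Omega$ of radius $R\to\infty$. Compute all amplitudes from the same $N\ge dR^{3+2d/\gamma}$ independent data points. Then \eqref{eq:network} holds for the regularized population risk of the output, with the expectation taken over the algorithm and with errors that tend to zero in probability over the data.

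If $0<\tau<\infty$, each exact draw can moreover be replaced by $(CR)^d$ random walk Metropolis tests with Gaussian proposals of covariance $(R^2/d)I$, where $C$ depends only on $\tau$ and $\Lambda$.
\end{proposition}

\begin{proof}
Let $e_N$ be the supremum of the differences between the empirical and the true means of $|y|^2$, $ye^{-\IM\omega\cdot x}$ and $e^{-\IM\omega\cdot x}$, over $|\omega|\le2R$. We have $\E[(1+|y|^2)|x|^2]\le Cd$. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} therefore give $\E e_N\le CR\sqrt{d/N}$. Hence $e_NR^{d/\gamma+1/4}\to0$ in probability. Passing to subsequences, we may fix data sets along which this convergence holds.

The formulas \eqref{eq:dual}--\eqref{eq:Phibounds}, \eqref{eq:energy} and \eqref{eq:step}, and Lemma~\ref{lem:update}, hold for the empirical law as well. Every residual in the proof of Theorem~\ref{thm:network} has the form $y-g$, where $g=\int_\Omega\phi_\omega\nu(\mathrm d\omega)$ and $\|\nu\|^2=O(K/\lambda)=O(1)$. Its empirical transform is within $O(e_N)$ of $A_h$ on $\Omega$, where $h=\E[y\,|\,x]-g$ has bounded norm. So \eqref{eq:volup} and Proposition~\ref{prop:gibbs} apply, and the same proof gives \eqref{eq:network} for the empirical risks. For such $g$, the empirical and the true value of $\E|y-g|^2$ differ by $O(e_N)$. This proves the first claim.

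For the second claim, proposals outside $\Omega$ are rejected, and we may again assume that $M(y)$ is bounded below. The proposal density between two points of $\Omega$ is at least $q_0=(2\pi R^2/d)^{-d/2}e^{-2d}$. In the normalization $M=1$ of Proposition~\ref{prop:gibbs}, a proposal $\omega'\in\Omega$ is accepted with probability at least $(w|F|)^\gamma(\omega')$. The transition kernel thus dominates $q_0Z\,\Pi$, and $q_0Z\ge(c/R)^d$ by \eqref{eq:Z}. After $(CR)^d$ tests the law of the chain is within $o(1)$ of $\Pi$ in total variation. So each update still satisfies conclusions (i) and (ii) of Proposition~\ref{prop:gibbs}, which is all that was used.
\end{proof}

\section{A test case for simultaneous proposals}\label{sec:wave}

Algorithm~1 of \cite{KKPSS} starts at $\bo=0$ and proposes $\omega_k'=\omega_k+\delta\xi_k$ for all $k$ at once, with independent standard normal vectors $\xi_k$. It computes all proposed amplitudes in one solve and then makes one test for each $k$. We use exact expectations, and recompute the current amplitudes after every iteration. The following calculation is independent of Sections~\ref{sec:volume} and~\ref{sec:alg}.

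\begin{proposition}\label{prop:wave}
Let $x\sim\mathcal N(0,I)$ and $y=e^{\IM\theta\cdot x}$, and fix $|\theta|$, $\lambda$ and $K\ge2$. Let $d/\gamma\to\tau\in(0,\infty)$ and $\delta d\to0$. For each $t>0$, the risk after $\lfloor t/(\gamma\delta^2)\rfloor$ iterations converges in probability to a number $\mathcal L(t)$, and
\begin{equation}\label{eq:wave}
\lim_{t\to\infty}\mathcal L(t)=1-\frac{Ke^{-u-(1-1/K)s}}{1+\lambda+(K-1)e^{-s}}
\end{equation}
for some $s\in[\tau/\Lambda_\lambda,\tau\Lambda_\lambda]$ and $u\in[0,\tau/K]$.
\end{proposition}

\begin{proof}
Put $z_k=\omega_k-\theta$. The normal equations are
\[
\lambda\hb_k+\sum_le^{-|z_k-z_l|^2/2}\hb_l=e^{-|z_k|^2/2},
\]
so the amplitudes are smooth real functions of the Gram matrix $\Gamma=(z_k\cdot z_l)$. Let $\Gamma$ lie in a compact set on which they are positive, and write $g_k=\nabla_{z_k}\log\hb_k$. Since $\gamma\delta\to0$ and $\delta^2d=o(\delta)$, Taylor's formula and the Gaussian tail bound show that the $k$th acceptance probability is
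\[
1+\gamma\delta\min\Big\{0,\sum_l\nabla_{z_l}\log\hb_k\cdot\xi_l\Big\},
\]
up to an error whose $L^2$ norm is $o(\gamma\delta)$. For centered jointly Gaussian $X,Y$ we have $\E[Y\min(0,X)]=\frac12\E[XY]$. One iteration therefore changes $\Gamma_{kl}$ by an amount with conditional mean
\[
\gamma\delta^2\big(\tfrac12g_k\cdot z_l+\tfrac12g_l\cdot z_k+\tau\mathbf 1_{k=l}+o(1)\big)
\]
and conditional second moment $O(\delta^2)=o(\gamma\delta^2)$. The drift is a smooth function of $\Gamma$. By Doob's and Gronwall's inequalities, $\Gamma$ converges in probability to the solution of the corresponding differential equation, on every bounded time interval on which that solution exists and has positive amplitudes.

By uniqueness the solution is invariant under permutations of the indices. It is thus described by $s=\frac12|z_k-z_l|^2$, $k\ne l$, and $u=|\bar z|^2$, where $\bar z$ is the mean of the $z_k$. Put $\kappa=e^{-s}$, $D=1+\lambda+(K-1)\kappa$ and $D_0=1+\lambda-\kappa$. Then $|z_k|^2=u+(1-1/K)s$ and $\hb_k=e^{-|z_k|^2/2}/D>0$. The risk is $1-Ke^{-|z_k|^2}/D$. The matrix of the normal equations has the inverse $D_0^{-1}(I-\kappa\mathbf 1\mathbf 1^T/D)$, and differentiating these equations gives
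\[
g_k=-c_1\bar z-c_2(z_k-\bar z),\qquad c_1=\frac{D-\kappa}{D_0}\ge1,\qquad c_2=1-\frac\kappa D+\frac{K\kappa^2}{DD_0}\in[1/\Lambda_\lambda,\Lambda_\lambda].
\]
Hence $\dot s=\tau-c_2(s)s$ and $\dot u=\tau/K-c_1(s)u$, with $s(0)=0$ and $u(0)=|\theta|^2$. So $s$ increases to the smallest root of $c_2(s)s=\tau$, and $u$ tends to $\tau/(Kc_1)$.
\end{proof}

For this target $\Phi(\mu)=\mu/(1+\mu)$. As $K\to\infty$ with $\lambda/K\to\mu>0$, the right hand side of \eqref{eq:wave} tends to $e^\tau\mu/(1+e^\tau\mu)=\Phi(e^\tau\mu)$, in agreement with \eqref{eq:law}. With $\delta=1/(d\log d)$, the number of iterations for a fixed $t$ is $O(d\log^2d)$. We do not know for which other targets the simultaneous algorithm reaches the equilibrium risk in polynomial time.

\end{document}
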